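# The Approximation Threshold of the Priority Facility Location Problem with Submodular Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines the approximability of metric priority facility location when the penalty is a monotone submodular function of the set of rejected clients. For every ε > 0 we give a deterministic polynomial-time (e/(e−1) + ε)-approximation algorithm, where e/(e−1) ≈ 1.582. Any smaller constant ratio requires exponentially many value queries. Under the Unique Games Conjecture, a smaller constant ratio is also NP-hard to achieve for explicitly given coverage penalties. Both lower bounds hold on the real line. The threshold depends on both features of the model: with a single priority level, or with linear penalties, a strictly smaller ratio is achievable.

**Keywords** Approximation algorithm, facility location problem, hardness of approximation, priority, submodular penalty.

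## 1 Introduction

In the metric uncapacitated facility location problem (UFLP), one opens facilities and connects every client to an open one, minimizing the opening cost plus the connection cost. Shmoys, et al. [1] gave the first constant ratio, Li [2] reached 1.488, and Guha and Khuller [3] proved a lower bound of about 1.463. This gap was recently closed by the k-median rounding of OpenAI [4] and the work of Hajiaghayi, et al. [5]. It is now natural to ask which extensions of the UFLP are harder than the UFLP itself, and by how much.

One extension allows clients to be rejected at a penalty. For linear penalties, Charikar, et al. [6] obtained the ratio 3, and Qiu and Kern [7] obtained 1.488. Hayrapetyan, et al. [8] introduced monotone submodular penalties, which were studied further in [9, 10]. The best published ratio that we know for that problem is 2, due to Li, et al. [11].

A second extension is the priority problem of Ravi and Sinha [12], in which a client can use only facilities opened at a sufficiently high level-of-service. Mahdian [13] gave the ratio 3, and Li, et al. [14] gave 1.8526. Wang, Xu and Wu [15], whose paper is our starting point, combined priorities with linear penalties. They obtained 1.8526 and asked for an improvement. For priorities with submodular penalties, the best earlier ratio that we know is 2.375 [16]. We know of no earlier hardness result for these problems beyond that of the UFLP.

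In this paper we settle the priority facility location problem with monotone submodular penalties (PFLPSP).

1. It has a deterministic (e/(e−1) + ε)-approximation algorithm, for any number of levels (Theorem 4.4).
2. Its natural convex relaxation has integrality gap exactly e/(e−1), and any smaller constant ratio needs exponentially many value queries (Theorems 5.3 and 5.4). These statements are unconditional.
3. For explicit coverage penalties, a smaller constant ratio is NP-hard under the Unique Games Conjecture [17] (Theorem 5.5). A proof of that conjecture has been announced in [18].
4. A ratio strictly below e/(e−1) is achievable with a single level, and also with linear penalties (Theorem 6.2). Thus priorities make facility location with submodular penalties strictly harder.

The algorithm rejects clients by a threshold, as in [11, 19], and scales up the remaining fractional solution. This step already uses the whole factor e/(e−1) on both the opening cost and the penalty. The subsequent rounding must therefore lose nothing in opening cost. It must also respect the levels, and serve each client better the more fractional mass that client has. We scan the facilities from the highest level down, and open each with probability proportional to its squared distance from those already open. The constant of proportionality is chosen separately for each facility, to give the prescribed marginal probability.

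Distance-dependent sampling goes back to Meyerson [20] and to Arthur and Vassilvitskii [21]. Our analysis is different: it charges the event that a client sees none of its fractional facilities opened to the events in which it sees several. The reduction to step-shaped distance profiles follows Li [2], and the derandomization follows Koller and Megiddo [22].

The lower bounds use the fact that levels and distances together encode intervals. A client's level excludes the facilities on one side, and distance excludes those on the other. We combine this with hidden-set functions of the kind used by Svitkina and Fleischer [23], and with a long-code reduction in the style of [24–26].

Section 2 gives the relaxation. Section 3 presents the rounding procedure, and Section 4 the approximation algorithm. Section 5 proves the lower bounds. Section 6 treats the two easier special cases, and Section 7 concludes.

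## 2 Priority Facility Location Problem with Submodular Penalties

We are given sites $\mathcal F$ and clients $\mathcal C$ in a metric space with distance $c$. Client $j$ requires a level $l_j\in\{1,\dots,L\}$. Opening site $i$ at level $l$ costs $f_i(l)$, which is non-decreasing in $l$. As in [15], a pair $(i;l)$ is called a facility. We number the facilities and write $f_k$ and $l(k)$ for the cost and level of facility $k$. It is *eligible* for $j$ if $l(k)\ge l_j$.

The penalty is a monotone submodular function $h$ on the subsets of $\mathcal C$, with $h(\emptyset)=0$, given by a value oracle. A solution opens a set $S$ of facilities and rejects a set $R$ of clients. Its cost is

$$\sum_{k\in S}f_k+\sum_{j\notin R}X_j(S)+h(R),\qquad X_j(S)=\min\{c_{kj}:k\in S,\ l(k)\ge l_j\}.$$

All data are non-negative and, after scaling, integral. The input size includes the bit length of $h(\mathcal C)$. The problem of [15] is the case $h(R)=\sum_{j\in R}p_j$.

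Let $\hat h(z)=\int_0^1h(\{j:z_j>\theta\})\,d\theta$ be the Lovász extension of $h$. We use the relaxation

$$\begin{aligned}\min\ &\sum_kf_ky_k+\sum_{k,j}c_{kj}x_{kj}+\hat h(z)\\ \text{s.t. }&\sum_kx_{kj}+z_j=1,\quad z_j\ge0&&\forall j,\\ &0\le x_{kj}\le y_k\le1&&\forall k,j,\\ &x_{kj}=0&&\text{if }l(k)<l_j.\end{aligned}\tag{1}$$

The function $\hat h$ is a maximum of linear functions, and a maximizing one is found greedily. Hence (1) can be solved in polynomial time by the ellipsoid method [27]. Its value LP is at most the optimal cost OPT. Throughout, $(t)_+=\max\{t,0\}$.

## 3 Rounding Algorithm

This section rounds a vector of opening values. Penalties play no role in it.

### 3.1 The Rounding Algorithm

Number the facilities $1,\dots,n$ in non-increasing order of level. We assume that each facility is at positive distance from every client and every other facility; Section 4 arranges this. Add a virtual facility $0$ with cost zero and level $L$, at distance $\Delta$ from every point, where $\Delta$ is at least the diameter.

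**Algorithm 1** (Input: $u\in[0,1]^n$ and a precision $\eta>0$)

Let $\mu_0$ be the distribution concentrated on the set $\{0\}$. For $k=1,\dots,n$, perform the following steps. Then output $\mu_n$.

**Step 1** For $S$ in the support of $\mu_{k-1}$, put
$$D_k(S)=\min_{i\in S}c_{ik},\qquad q_k(S)=\min\{1,\tau_kD_k(S)^2\}.$$
Here $\tau_k$ is the least non-negative multiple of $\eta/\Delta^2$ for which $v_k:=\mathbb E_{S\sim\mu_{k-1}}q_k(S)\ge u_k$.

**Step 2** Let $\nu_k$ be the distribution obtained by drawing $S$ from $\mu_{k-1}$ and adding $k$ with probability $q_k(S)$.

**Step 3** Consider the distributions on the support of $\nu_k$ that have the same expected opening cost as $\nu_k$ and, for each client $j$, the same law of $X_j(S)$. They form a polytope. Let $\mu_k$ be one of its vertices.

### 3.2 Analysis of Algorithm 1

**Lemma 3.1** *Algorithm 1 runs in deterministic polynomial time. The expected opening cost under $\mu_n$ is at most $\sum_kf_k(u_k+\eta)$.*

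*Proof* Raising $\tau_k$ by $\eta/\Delta^2$ raises each $q_k(S)$ by at most $\eta$, so $v_k\le u_k+\eta$. The expected opening cost is $\sum_kf_kv_k$.

Binary search finds $\tau_k$. Step 3 has at most $|\mathcal C|(n+1)+2$ equations, which bounds the support size of $\mu_k$. Step 2 multiplies the common denominator of the probabilities by a fixed integer of polynomial length. Step 3 multiplies it by a subdeterminant of a matrix whose entries are $0$, $1$ and opening costs of sets. So the bit lengths grow only additively. ∎

Fix a client $j$ and write $d_k=c_{kj}$. Its eligible facilities form a prefix of the order, and for the rest of this section $k\ge1$ ranges over that prefix. Choose any numbers $0\le a_k\le u_k$, and put

$$g=\sum_ka_k,\qquad a(r)=\sum_{k:\,d_k>r}a_k,\qquad I=\sum_ka_kd_k=\int_0^\infty a(r)\,dr.$$

These numbers are used only in the analysis.

Every member of a set $S$ in the support of $\mu_{k-1}$ is eligible for $j$. The triangle inequality therefore gives $|D_k(S)-X_j(S)|\le d_k$. Let $\bar q_k(x)$ be the mean of $q_k(S)$ under $\mu_{k-1}$, conditioned on $X_j(S)=x$. Then

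$$\min\{1,\tau_k(x-d_k)_+^2\}\le\bar q_k(x)\le\tau_k(x+d_k)^2.\tag{2}$$

Define a Markov chain with $X^0=\Delta$. At step $k$, facility $k$ *opens* with probability $\bar q_k(X^{k-1})$. If it opens, then $X^k=\min\{X^{k-1},d_k\}$; otherwise $X^k=X^{k-1}$. By induction, $X^k$ has the law of $X_j(S)$ under $\mu_k$. Ineligible facilities do not change that law, so the final value $X$ of the chain has the law of $X_j(S)$ under $\mu_n$.

When $k$ opens, *mark* it independently with probability $b_k=a_k/v_k$, where $b_k=0$ if $v_k=0$. Thus $k$ is marked with probability $a_k$. Given the past, it is marked with probability $\pi_k=b_k\bar q_k(X^{k-1})$. Every mark after the first is called *repeated*.

Let $A$ be the event that nothing is marked, and let $s=\Pr[A]$. If $s=0$, then $X$ is at most the sum of the marked distances, so $\mathbb EX\le I$. In the next three lemmas we assume $s>0$, and put

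$$\bar x=\mathbb E[X\mid A],\qquad\lambda_k(x)=b_k\tau_k(x-d_k)_+^2,\qquad\lambda_k=\lambda_k(\bar x).$$

Let $\varphi_k$ be the probability that $k$ is the first mark.

**Lemma 3.2** *Each $\lambda_k$ is less than $1$. The numbers $\sigma_k=s\prod_{i>k}(1-\lambda_i)^{-1}$ satisfy*

$$\varphi_k\ge\lambda_k\sigma_{k-1}=\sigma_{k-1}-\sigma_k,\qquad\Pr[\text{some mark precedes step }k]\le1-\sigma_{k-1}.$$

*Proof* We claim that $\lambda_k(X)\le\pi_k<1$ almost surely on $A$. The second inequality holds because $k$ was not marked. The first is trivial if $X\le d_k$. Otherwise $k$ did not open, so $\bar q_k(X^{k-1})<1$, and it follows from (2) and $X^{k-1}\ge X$. Since $\lambda_k(\cdot)$ is non-decreasing, the claim gives $\lambda_k<1$.

Given the past, the variable $\mathbf 1[i\text{ is not marked}]/(1-\pi_i)$ has mean at most $1$, with the convention $0/0=0$. Applying this for all $i\ge k$, starting from the last step, we get

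$$\begin{aligned}\varphi_k&=\mathbb E\big[\pi_k\mathbf 1[\text{no mark precedes }k]\big]\ \ge\ \mathbb E\Big[\mathbf 1_A\,\pi_k\prod_{i\ge k}(1-\pi_i)^{-1}\Big]\\&\ge\mathbb E\Big[\mathbf 1_A\,\lambda_k(X)\prod_{i\ge k}(1-\lambda_i(X))^{-1}\Big].\end{aligned}$$

Up to the largest value that $X$ takes on $A$, the last function of $X$ is a product of non-negative, non-decreasing convex functions. It is therefore convex, and Jensen's inequality gives $\varphi_k\ge\lambda_k\sigma_{k-1}$. Finally, the probability that no mark precedes $k$ is $s+\sum_{i\ge k}\varphi_i\ge\sigma_{k-1}$. ∎

For $0<s\le1$, define

$$H(s)=\int_s^1\frac{1-\sigma}{\sigma}\,d\sigma=\ln\frac1s-1+s,\qquad\Phi(s)=2s\sqrt{H(s)}.$$

**Lemma 3.3** *Let $g\ge1$ and $W=g-1+s$. There is a number $\bar M$ with $0<\bar M\le\int_0^\infty\min\{1,a(r)/W\}\,dr$ such that*

$$\mathbb EX\le I+\bar M\Big(\frac{\Phi(s)}{\sqrt W}-(g-1)\Big).$$

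*Proof* The expected number of repeated marks is $g-(1-s)=W$. If some mark precedes $k$, let $M_k$ be the larger of $d_k$ and the least distance marked so far. By induction on the marks, the values $M_k$ of the repeated marks are exactly the marked distances with one copy of the minimum removed.

Define $\bar M$ by $W\bar M=\mathbb E\sum_{k\text{ repeated}}M_k$. The expected number of repeated marks with $M_k>r$ is at most $\min\{W,a(r)\}$, which gives the bound on $\bar M$. Outside $A$, the value $X$ is at most the least marked distance. Hence

$$\mathbb EX\le I-W\bar M+s\bar x.\tag{3}$$

The function $\Gamma(M)=(\bar x/M-1)_+^2$ is convex for $M>0$. If some mark precedes $k$, then $X^{k-1}+d_k\le2M_k$. So (2) gives $\pi_k\Gamma(M_k)\le4b_k\tau_k(\bar x-M_k)_+^2\le4\lambda_k$. By Jensen's inequality and Lemma 3.2,

$$W\,\Gamma(\bar M)\le\mathbb E\sum_{k\text{ repeated}}\Gamma(M_k)\le4\sum_k(\sigma_{k-1}-\sigma_k)\frac{1-\sigma_{k-1}}{\sigma_{k-1}}\le4H(s).$$

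The last step holds because $(1-\sigma)/\sigma$ is decreasing and $\sigma_0\le1$. Thus $\bar x\le\bar M\big(1+2\sqrt{H(s)/W}\big)$. Substituting this into (3) proves the lemma. ∎

Lemma 3.3 is weak when $g$ is close to $1$ and a small part of the mass lies far away. The next lemma handles that case.

**Lemma 3.4** *If $g=1$, then $\mathbb EX\le I+\big(\sum_ka_kd_k^2\big)^{1/2}$.*

*Proof* Let $Z$ be the distance of the first mark, and let $B_k=\sum_{i\le k}\varphi_id_i^2$. Let $\omega_k=a_k-\varphi_k$ be the probability that $k$ is a repeated mark, so that $\sum_k\omega_k=s$. By Minkowski's inequality, Lemma 3.2 and the Cauchy–Schwarz inequality,

$$\mathbb E\big[(d_k+Z)^2\,\mathbf 1[\text{some mark precedes }k]\big]\le\Big(d_k\sqrt{1-\sigma_{k-1}}+\sqrt{B_{k-1}}\Big)^2\le d_k^2+\frac{B_{k-1}}{\sigma_{k-1}}.$$

On this event $X^{k-1}\le Z$. So (2) and $\varphi_k\ge\lambda_k\sigma_{k-1}$ give

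$$\omega_k(\bar x-d_k)_+^2\le\lambda_k\Big(d_k^2+\frac{B_{k-1}}{\sigma_{k-1}}\Big)\le\frac{\varphi_kd_k^2+\lambda_kB_{k-1}}{\sigma_k}=\frac{B_k}{\sigma_k}-\frac{B_{k-1}}{\sigma_{k-1}}.$$

Summing over $k$ yields $\sum_k\omega_k(\bar x-d_k)_+^2\le s^{-1}\sum_ka_kd_k^2$. By Cauchy–Schwarz, $\sum_k\omega_k(\bar x-d_k)\le(\sum_ka_kd_k^2)^{1/2}$. Finally,

$$\mathbb EX\le\sum_k\varphi_kd_k+s\bar x=I+\sum_k\omega_k(\bar x-d_k).\qquad∎$$

For $g>1$, again writing $W=g-1+s$, define

$$\kappa(g)=\sup_{0<s\le1}\Big(\frac{\Phi(s)}{\sqrt W}-(g-1)\Big)_+,\qquad\chi(g)=\sup_{0<s\le1}\frac1W\Big(\frac{\Phi(s)}{\sqrt W}-(g-1)\Big)_+.$$

**Theorem 3.5** *For every client $j$ and every vector $0\le a\le u$ supported on its eligible facilities, with total mass $g\ge1$,*

$$\mathbb E_{S\sim\mu_n}X_j(S)\le\begin{cases}\displaystyle\int_0^\infty\Big(a(r)+\sqrt{a(r)}\Big)\,dr,&g=1,\\[8pt]\displaystyle\int_0^\infty\big(a(r)+\min\{\kappa(g),\chi(g)a(r)\}\big)\,dr,&g>1.\end{cases}$$

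*Proof* The case $s=0$ was treated above. The second bound follows from Lemma 3.3. For the first, write $d_k=\int_0^\infty\mathbf 1[d_k>r]\,dr$. Minkowski's inequality gives $(\sum_ka_kd_k^2)^{1/2}\le\int_0^\infty\sqrt{a(r)}\,dr$, and we apply Lemma 3.4. ∎

## 4 The (e/(e−1) + ε)-Approximation Algorithm

### 4.1 The Algorithm

**Algorithm 2** (Input: an instance and a rational $0<\varepsilon\le0.01$)

**Stage 1** (Preparing a fractional solution)

**Step 1** Solve (1). Replace each facility by three copies that share its $x$- and $y$-values equally, so that $y_k\le1/3$. Put $m_j=1-z_j$ and $R_w=\{j:m_j<w\}$.

**Step 2** Let $\eta=\varepsilon/(|\mathcal C|+\sum_kf_k)$. Move each facility to the end of its own new edge of length $\eta$. Let $\Delta$ be the larger of the new diameter and $2h(\mathcal C)+2$.

**Stage 2** (Trying the thresholds)

**Step 1** Take a grid from $1/3$ to $1$ with gaps at most $\varepsilon$, and add to it all values $m_j\ge1/3$.

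**Step 2** For each pair of consecutive grid points $w'<w''$, run Algorithm 1 with $u=y/w'$. For each $S$ in the support of the output, form the candidate $(S,R_{w''})$.

**Step 3** Return the cheapest candidate.

### 4.2 Analysis of Algorithm 2

In the modified metric, put $C_j=\sum_kc_{kj}x_{kj}$ and $C=\sum_jC_j$. Put also $F=\sum_kf_ky_k$ and $P=\hat h(z)$. Then $F+C+P\le\mathrm{LP}+\varepsilon$.

For $w\in(w',w'']$, let $\mu^w$ be the distribution computed for that pair of grid points. Then $R_w=R_{w''}$, and the rounded vector satisfies $y/w\le u\le(1+3\varepsilon)y/w$.

Set $\gamma=1.485$. We first prove two numerical lemmas and then bound the connection cost.

**Lemma 4.1** *We have $\kappa(\gamma)=0$, and*

$$\int_{1.05}^{1.1}\frac{\kappa(g)}{g^2}dg\le0.0273,\quad\int_{1.05}^{\gamma}\frac{\kappa(g)}{g^2}dg\le0.1005,\quad\int_{1.1}^{\gamma}\frac{\chi(g)}{g}dg\le0.224,\quad\int_{1.05}^{\gamma}\frac{\chi(g)}{g}dg\le0.370.$$

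*Proof* We verify the following table.

| $g$ | $s_0$ | $\theta$ | $\kappa(g)\le$ | $s_1$ | $\alpha$ | $\beta$ | $\chi(g)\le$ |
|---|---|---|---|---|---|---|---|
| 1.05 | 0.247 | 0.5313 | 0.679 | 0.06 | 0.0413 | 2.051 | 4.06 |
| 1.1 | 0.272 | 0.4569 | 0.576 | 0.10 | 0.0760 | 1.609 | 2.16 |
| 1.2 | 0.302 | 0.3632 | 0.403 | 0.18 | 0.1561 | 1.026 | 0.93 |
| 1.3 | 0.320 | 0.3058 | 0.253 | 0.25 | 0.2351 | 0.656 | 0.44 |
| 1.485 | 0.342 | 0.2352 | 0 | – | – | – | 0 |

(i) The function $(\Phi^2)''=4(2\ln(1/s)+6s-5)$ is convex, and it is negative on $[0.2,0.4]$. So $\Phi^2$ is concave on an interval containing $[0.2,0.4]$ and convex on either side of that interval. Also, $\Phi^2$ tends to zero at both $0$ and $1$. Hence a tangent at $s_0\in[0.2,0.4]$ with positive slope and intercept lies above $\Phi^2$ on all of $(0,1]$.

This tangent has slope $4s_0(2H(s_0)-1+s_0)$ and intercept $4s_0^2(1-s_0-H(s_0))$. In each row both are positive, the slope is at most $\theta$, and the intercept is at most $\theta(g-1)$. Thus $\Phi(s)^2\le\theta W$ and $\kappa(g)\le(\sqrt\theta-g+1)_+$. In the last row this gives $\kappa=\chi=0$.

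(ii) The inequality $\Phi''\le0$ is equivalent to $2H(s)(2s-1)\le(1-s)^2$. This holds because $2H(s)\le(1-s)^2/s$ and $2s-1\le s$. So $\Phi$ lies below its tangent at $s_1$. That tangent has intercept $s_1(1-s_1)/\sqrt{H(s_1)}\le\alpha$ and slope $(2H(s_1)-1+s_1)/\sqrt{H(s_1)}\le\beta$. With $\xi=W^{-1/2}$, we obtain

$$\chi(g)\le\max_{0\le\xi\le(g-1)^{-1/2}}\big[\beta\xi-(g-1)\xi^2+(\alpha-\beta(g-1))\xi^3\big].$$

In each row the cubic is concave on this range. Its stationary points are approximately $3.080$, $2.151$, $1.610$ and $1.558$, and its values there are below $4.054$, $2.154$, $0.929$ and $0.439$.

(iii) For fixed $s$, the expressions $\Phi(s)W^{-1/2}-g+1$ and $\Phi(s)W^{-3/2}+s/W-1$ are convex and decreasing in $g$. So $\kappa$ and $\chi$ are non-negative, non-increasing and convex, and the same holds for $\kappa(g)/g^2$ and $\chi(g)/g$. The trapezoid rule on the nodes of the table therefore bounds each integral from above, and it gives the stated values. ∎

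For $v\in[1/e,1]$, let $g(v)=1$ if $v>20/21$, and let $g(v)=\min\{1/v,\gamma\}$ otherwise. For $t\in[0,1]$, let $\Psi(v,t)$ be the integrand of Theorem 3.5 with $g=g(v)$ and $a(r)=(g(v)-t/v)_+$.

**Lemma 4.2** *For every $t\in[0,1]$, we have $\int_{1/e}^1\Psi(v,t)\,dv\le0.999(1-t)$.*

*Proof* Put $p=1-t$. Since $\kappa(\gamma)=0$, the integral is at most $T_0+T_1+T_2$, where

$$T_0=\int_{1/e}^1\Big(\min\{1/v,\gamma\}-\frac tv\Big)_+dv,\qquad T_1=\int_{20/21}^1\sqrt{(1-t/v)_+}\,dv,$$

$$T_2=\int_{1.05}^\gamma\min\{\kappa(g),\chi(g)gp\}\,\frac{dg}{g^2}.$$

At $p=0$ we have $T_0=0$, and $dT_0/dp=\min\{1,\ln(\gamma/t)\}$. Hence $\Sigma(p):=p-T_0$ is concave. It equals $-(1-p)\ln(1-p)-p\ln\gamma$ for $p\le1-\gamma/e$, and it equals $\gamma/e-\ln\gamma$ for larger $p$. It suffices to show that $T_1+T_2+0.001p\le\Sigma(p)$.

On the range of $T_1$ we have $(1-t/v)_+\le\min\{p,\,1.05(v-t)_+\}$. So $T_1\le\sqrt p/21$ and $T_1\le\frac23\sqrt{1.05}\,p^{3/2}$. Using the geometric mean of these two bounds, and also $\sqrt p\le\frac32p+\frac16$, we get

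$$T_1\le\min\{0.181p,\ 0.008+0.0715p,\ 0.0477\}.$$

Lemma 4.1 gives

$$T_2\le\min\{0.370p,\ 0.0273+0.224p,\ 0.1005\}.$$

Adding suitable terms gives the linear bounds below. Since $\Sigma$ is concave, it is enough to compare them with $\Sigma$ at the endpoints.

| Range of $p$ | Bound on $T_1+T_2+0.001p$ | Endpoint values, at most | $\Sigma$ at the endpoints, at least |
|---|---|---|---|
| [0, 0.08] | $0.552p$ | 0, 0.0442 | 0, 0.0450 |
| [0.08, 0.2] | $0.008+0.4425p$ | 0.0434, 0.0965 | 0.0450, 0.0994 |
| [0.2, 0.35] | $0.0353+0.2965p$ | 0.0946, 0.1391 | 0.0994, 0.1416 |
| [0.35, 0.5] | $0.1085+0.0725p$ | 0.1339, 0.1448 | 0.1416, 0.1508 |
| [0.5, 1] | $0.1492$ | 0.1492, 0.1492 | 0.1508, 0.1508 |

This proves the lemma. ∎

**Lemma 4.3** *Let $m_j\ge1/3$ and $w_j=\max\{1/3,m_j/e\}$. Then*

$$\int_{w_j}^{m_j}\mathbb E_{S\sim\mu^w}X_j(S)\,dw\le0.999\,C_j.$$

*Proof* Let $t(r)=m_j^{-1}\sum_{k:\,c_{kj}\le r}x_{kj}$, so that $C_j=m_j\int_0^\infty(1-t(r))\,dr$. Given $w$, put $v=w/m_j\in[1/e,1]$.

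The vector $(x_{kj}/w)_k$ is at most $u$ and has total mass $1/v$. Let $a$ be its part of mass $g(v)$ nearest to $j$. Then $a(r)=(g(v)-t(r)/v)_+$, so Theorem 3.5 bounds the integrand by $\int_0^\infty\Psi(v,t(r))\,dr$. Substitute $dw=m_j\,dv$, exchange the integrals, and apply Lemma 4.2. ∎

**Theorem 4.4** *Algorithm 2 is a deterministic $(e/(e-1)+O(\varepsilon))$-approximation algorithm for the PFLPSP. Its running time is polynomial in the input size and $1/\varepsilon$. Moreover, $\mathrm{OPT}\le\frac e{e-1}\mathrm{LP}$.*

*Proof* We integrate the expected cost of $(S,R_w)$, with $S\sim\mu^w$, over $w\in[1/e,1]$.

- By Lemma 3.1 and $\int_{1/e}^1dw/w=1$, the opening cost contributes at most $(1+3\varepsilon)F+\varepsilon(1-1/e)$.
- Since $R_w=\{j:z_j>1-w\}$, the penalty contributes at most $P$.
- Client $j$ is served only when $w\le m_j$. By Lemma 4.3, the connection cost contributes at most $0.999C$.

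The interval has length $1-1/e$, so the cheapest candidate costs at most

$$\frac e{e-1}(1+3\varepsilon)(\mathrm{LP}+\varepsilon)+\varepsilon.\tag{4}$$

Since $\mathrm{LP}\le h(\mathcal C)$, this is less than $\Delta$. So no served client uses the virtual facility, and the candidate is feasible. Merging copies and restoring the original metric do not increase its cost.

If $\mathrm{OPT}\ge1$, then (4) gives the stated ratio. If $\mathrm{OPT}=0$, the cost is an integer below $1$ and hence is zero. The running time follows from Lemma 3.1. Letting $\varepsilon\to0$ in (4) gives the last claim. ∎

## 5 Matching Lower Bounds

### 5.1 Encoding Intervals by Levels and Distances

Fix an integer $Q\ge3$, and put $L=Q!$ and $\ell_0=\lceil Q/e\rceil$. An *interval* is a set $[a,b]=\{a,\dots,b\}\subseteq\{1,\dots,L\}$ whose length $\ell=b-a+1$ lies between $\ell_0$ and $Q$.

A *stabbing instance* has $N$ rows and a monotone submodular function $\psi$, with $\psi(\emptyset)=0$, on sets of row–interval pairs. A solution chooses a subset of $\{1,\dots,L\}$ in each row. A pair is *missed* if the subset chosen in its row is disjoint from its interval. The cost is the total number of chosen points plus the value of $\psi$ on the missed pairs.

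**Lemma 5.1** *For every integer $K\ge L$, a stabbing instance can be turned into a PFLPSP instance on the real line, with $L$ levels and $\Theta_{K,L}(N)$ sites and clients, that has the following properties.*

(i) *Every stabbing solution gives a PFLPSP solution that costs at most $NL^2/K$ more.*

(ii) *Every PFLPSP solution gives a stabbing solution that costs no more.*

*If $\psi$ is a weighted coverage function, then so is the penalty.*

*Proof* Place the origins of the rows at consecutive multiples of $K+1$. In each row, put site $i\in\{1,\dots,L\}$ at distance $K^{2(i-L)-1}$ to the right of the origin. Let $f_i(l)=1$ for $l\le i$, and $f_i(l)=K$ for $l>i$.

For each interval $[a,b]$, put at the origin a *bundle* of $K^{2(L-b)}$ clients of level $a$. Let $h(R)$ be the value of $\psi$ on the pairs whose bundles meet $R$. This function is monotone and submodular, and it is a coverage function if $\psi$ is.

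Connecting the bundle of $[a,b]$ to site $i$ of its row costs $K^{2(i-b)-1}$. This is at most $1/K$ for $i\le b$ and at least $K$ for $i>b$. For (i), open each chosen site $i$ at level $i$ and reject the bundles of the missed pairs.

For (ii), call a row *expensive* if some site $i$ in it is opened above level $i$, or if some bundle in it is fully served although no site of its interval is open. In the first case the row pays at least $K$ for opening. If only the second case holds, each client of that bundle uses a site $i>b$ or a site of another row, so the row pays at least $K$ for connection.

Choose all $L\le K$ points in each expensive row, and choose the open sites in every other row. Every missed pair then has a rejected client, so the penalty does not increase. ∎

Define weights

$$p_\ell=\frac L\ell-\frac L{\ell+1}\quad(\ell_0\le\ell<Q),\qquad p_Q=\frac LQ,$$

and put

$$U=\sum_\ell p_\ell=\frac L{\ell_0},\qquad V=\frac LQ+\sum_\ell p_\ell\Big(1-\frac\ell Q\Big)=U-\frac LQ\sum_{\ell=\ell_0+1}^Q\frac1\ell.$$

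Then $U/V\to e/(e-1)$ as $Q\to\infty$.

The *periodic set with offset $o$* is $\{i:i\equiv o\pmod Q\}$. It has $L/Q$ points. For a uniformly random offset, it misses a given interval of length $\ell$ with probability $1-\ell/Q$. Periodic sets will give solutions of cost about $V$ per row. The next lemma gives the competing value $U$.

**Lemma 5.2** *Let $S\subseteq\{1,\dots,L\}$ be random, and let $\Lambda$ be a set of lengths. Suppose that $S$ misses each interval with length in $\Lambda$ with probability at most $\delta$. Then*

$$\mathbb E|S|+\sum_{\ell\notin\Lambda}p_\ell\ge(1-\delta)U.$$

*Proof* This is clear if $\Lambda$ is empty. Otherwise let $\ell=\min\Lambda$. There are $L/\ell$ disjoint intervals of length $\ell$, so $\mathbb E|S|\ge(1-\delta)L/\ell$. The weights of the shorter lengths sum to $U-L/\ell$. ∎

### 5.2 Integrality Gap and Value Queries

**Theorem 5.3** *The integrality gap of (1), taken as a supremum over instances, is $e/(e-1)$.*

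*Proof* Take one row, and let $\psi$ charge $p_\ell$ whenever some interval of length $\ell$ is missed. By Lemma 5.1 and Lemma 5.2 with $\delta=0$, we have $\mathrm{OPT}\ge U$.

Now open each facility $(i;i)$ to the extent $1/Q$. Assign each client to the extent $1/Q$ to every site of its interval, so that $z_j=1-\ell/Q$. This shows $\mathrm{LP}\le V+L^2/K$. Let $K$ and then $Q$ tend to infinity. The upper bound is in Theorem 4.4. ∎

**Theorem 5.4** *For every $\varepsilon>0$, a randomized algorithm for the PFLPSP with expected ratio at most $e/(e-1)-\varepsilon$ needs $2^{\Omega_\varepsilon(|\mathcal C|)}$ value queries in the worst case. This holds on the real line, with a number of levels depending only on $\varepsilon$.*

*Proof* Fix a large $Q$ and a small rational $\delta>0$. Take $N$ rows, with $\delta N$ an integer. Give the rows independent uniform offsets, and let $E^*$ be the set of pairs missed by the corresponding periodic sets.

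For a set $E$ of pairs, let $E_\ell$ be its part with intervals of length $\ell$. Put $\beta_\ell=(1-\ell/Q+\delta)\delta N$, and define

$$\psi_0(E)=\sum_\ell\frac{p_\ell}\delta\min\{\delta N,|E_\ell|\},$$

$$\psi_1(E)=\sum_\ell\frac{p_\ell}\delta\min\big\{\delta N,\ |E_\ell\setminus E^*|+\min\{\beta_\ell,|E_\ell\cap E^*|\}\big\}.$$

Both functions are monotone and submodular.

Under $\psi_1$, the periodic solution costs at most $N(V+\delta U)$. Under $\psi_0$, every solution costs at least $(1-\delta)UN$. To see this, apply Lemma 5.2 to a random row, with $\Lambda$ the set of lengths that have fewer than $\delta N$ missed pairs.

Fix $E$ independently of the offsets, and fix subsets $E'_\ell\subseteq E_\ell$ of size $\min\{\delta N,|E_\ell|\}$. If $\psi_0(E)\ne\psi_1(E)$, then $|E'_\ell\cap E^*|>\beta_\ell$ for some $\ell$. This count is a sum of $N$ independent variables in $[0,L]$, and its mean is at most $\beta_\ell-\delta^2N$. By Hoeffding's inequality,

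$$\Pr[\psi_0(E)\ne\psi_1(E)]\le Q\exp(-2\delta^4N/L^2).$$

Apply Lemma 5.1 with $K\ge L^2/\delta$. Fix the random bits of the algorithm, run it with $\psi_0$, and count its final rejected set as one more query. Suppose it makes at most $\exp(\delta^4N/L^2)$ queries. Then, with probability $1-o(1)$, all answers are the same under $\psi_1$.

In that event its output under $\psi_1$ costs at least $(1-\delta)UN$, while the optimum is at most $N(V+\delta U+\delta)$. By averaging, there are fixed offsets for which this happens with probability $1-o(1)$ over the random bits. For large $Q$, small $\delta$ and large $N$, the expected ratio then exceeds $e/(e-1)-\varepsilon$. ∎

### 5.3 Explicit Coverage Penalties

A unique game consists of a bipartite graph with sides $\mathcal A$ and $\mathcal B$, together with a permutation $\pi_e$ of $\{1,\dots,m\}$ for each edge $e=(v,u)\in\mathcal A\times\mathcal B$. A labeling satisfies $e$ if $\pi_e$ maps the label of $u$ to the label of $v$. We use two known results.

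**Fact A** (Khot and Regev [24]) *Assume the Unique Games Conjecture. For every $\zeta>0$ there is an $m$ for which the following two cases are NP-hard to distinguish, even when all vertices of $\mathcal A$ have the same degree.*

- *Yes: some labeling satisfies all edges at the vertices of a set $\mathcal A'\subseteq\mathcal A$ with $|\mathcal A'|\ge(1-\zeta)|\mathcal A|$.*
- *No: no labeling satisfies more than a fraction $\zeta$ of the edges.*

Let $\Omega$ be a finite set with the uniform measure. For $\phi:\Omega^m\to[0,1]$, let $\mathrm{Inf}_i^{\le d}(\phi)$ be the influence of coordinate $i$ on the part of $\phi$ of degree at most $d$. It is convex in $\phi$ and at most $1$, and its sum over $i$ is at most $d$.

**Fact B** (Dinur, Mossel and Regev [25], a consequence of Theorem 3.1) *Let $T$ be a symmetric, irreducible and aperiodic Markov operator on $\Omega$, and let $\delta>0$. There are $\vartheta>0$ and $d$, independent of $m$, with the following property. If $\phi,\phi':\Omega^m\to[0,1]$ have means at least $\delta$ and $\langle\phi',T^{\otimes m}\phi\rangle=0$, then some coordinate $i$ has $\mathrm{Inf}_i^{\le d}\ge\vartheta$ in both functions.*

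**Theorem 5.5** *Assume the Unique Games Conjecture. For every $\varepsilon>0$, it is NP-hard to approximate the PFLPSP within $e/(e-1)-\varepsilon$. This holds on the real line, with an explicit weighted coverage penalty and a number of levels depending only on $\varepsilon$.*

*Proof* Fix a large $Q$, a small $\delta$, and an integer $J\ge1/\delta$. Let $\Omega=(\mathbb Z_Q\times\{1,\dots,J\})\cup\{*\}$. Two symbols are *compatible* if one of them is $*$ or their $\mathbb Z_Q$-components agree. Two vectors are compatible if they are compatible in every coordinate.

Let $T$ move to each other compatible symbol with probability $1/|\Omega|$, and stay put otherwise. Fact B applies to $T$. Take $\vartheta$ and $d$ from it, and take a game from Fact A with $\zeta\le\min\{\delta,\ \delta\vartheta^2/(4dL^2)\}$.

For $x\in\Omega^m$, write $(x\circ\pi)_i=x_{\pi(i)}$. Let $x+a$ be obtained by adding $a$ to the $\mathbb Z_Q$-component of every entry other than $*$.

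The rows are the pairs $(v,x)\in\mathcal A\times\Omega^m$. For each row $(v,x)$ and each length $\ell$, create a *group* $(v,x,\ell)$ of weight $p_\ell$. This group contains the row–interval pair $((v',x'),[a,a+\ell-1])$ whenever there are edges $e=(v,u)$ and $e'=(v',u)$ such that $x\circ\pi_e+a$ and $x'\circ\pi_{e'}$ are compatible. A group is *charged* if it contains a missed pair. Let $\psi$ be the total weight of the charged groups. This is a coverage function of polynomial size.

(i) *Yes case.* Call $(v,x)$ *good* if $v\in\mathcal A'$ and the entry of $x$ at the label of $v$ is not $*$. Its offset is the $\mathbb Z_Q$-component of that entry. At most a fraction $2\delta$ of the rows are not good, and the offsets of the good rows are equidistributed. Choose the periodic set in each good row, and all points in the other rows.

Suppose $(v,x)$ is good with offset $o\in\{0,\dots,\ell-1\}$. If its group of length $\ell$ contains a good row with the interval $[a,a+\ell-1]$, then that row has offset $o+a$. The point $o+a$ lies in the interval, so the group is not charged. The total cost is therefore at most $N(V+2\delta(L+U))$.

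(ii) *No case.* Fix any stabbing solution. Let $\phi_{v,I}(x)$ indicate that row $(v,x)$ misses the interval $I$. Let $\phi'_{v,\ell}(x)$ indicate that the group $(v,x,\ell)$ is not charged. For $u\in\mathcal B$, average over the edges $e=(v,u)$ to define

$$\phi_{u,I}(x)=\mathbb E_e\,\phi_{v,I}(x\circ\pi_e^{-1}),\qquad\phi'_{u,\ell}(x)=\mathbb E_e\,\phi'_{v,\ell}(x\circ\pi_e^{-1}).$$

Draw $u$ with probability proportional to its degree. Call $u$ *influential* if $\mathrm{Inf}_i^{\le d}(\phi_{u,I})\ge\vartheta$ for some $i$ and $I$, and in that case label $u$ by such an $i$.

For each $v$, list the coordinates with $\mathrm{Inf}^{\le d}\ge\vartheta/2$ in some $\phi_{v,I}$. There are at most $2dL^2/\vartheta$ of them. Label $v$ by a random member of its list, or arbitrarily if the list is empty. By convexity, at least a fraction $\vartheta/2$ of the edges at an influential $u$ have $\pi_e(i)$ in the list of their other endpoint. Hence

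$$\Pr[u\text{ is influential}]\cdot\frac{\vartheta^2}{4dL^2}\le\zeta,$$

so $u$ is influential with probability at most $\delta$.

Now suppose that $u$ is not influential, and let $\Lambda=\{\ell:\mathbb E\phi'_{u,\ell}\ge\delta\}$. For $I=[a,a+\ell-1]$, the definition of the groups gives $\phi'_{u,\ell}(x-a)\,\phi_{u,I}(x')=0$ whenever $x$ and $x'$ are compatible. Fact B therefore gives $\mathbb E\phi_{u,I}<\delta$ whenever $\ell\in\Lambda$.

Let $S$ be the set chosen in row $(v,x)$, for a random edge $(v,u)$ at $u$ and a random $x$. By Lemma 5.2,

$$\mathbb E|S|+\sum_\ell p_\ell(1-\mathbb E\phi'_{u,\ell})\ge(1-\delta)^2U.$$

After averaging over $u$, the vertex $v$ is uniform in $\mathcal A$. So the left side averages to the cost of the solution divided by $N$, and the cost is at least $(1-\delta)^3UN$.

Finally, apply Lemma 5.1 with $K\ge L^2/\delta$. The ratio between the bounds in the two cases tends to $U/V$ as $\delta\to0$. ∎

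## 6 A Single Level or Linear Penalties

We show that the lower bounds need both priorities and non-linear penalties. With a single level, two thresholds can be handled together more cheaply than separately. The next lemma pays $3F$ for the thresholds $1/2$ and $2/3$, whereas separate scaling pays $2F+1.5F$. Its proof uses clustering in the style of [1].

**Lemma 6.1** *If $L=1$, then in polynomial time one can find facility sets $S_1$ and $S_2$ whose opening costs sum to at most $3F$, such that*

$$X_j(S_1)\le500\,C_j\ \text{ if }m_j\ge0.51,\qquad X_j(S_2)\le1125\,C_j\ \text{ if }m_j\ge0.68.$$

*Proof* We split facilities as needed. For $m_j\ge0.51$, let $A_j$ be the set of facilities nearest to $j$ with total $y$-mass $1/2$, and let $r_j$ be its radius about $j$. For $m_j\ge0.68$, define $B_j$ and $r'_j\ge r_j$ in the same way, with mass $2/3$. Markov's inequality gives $r_j\le100C_j$ and $r'_j\le75C_j$.

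Scan the clients with $m_j\ge0.51$ by non-decreasing $r_j$. Select $j$ unless an already selected client lies within distance $4r_j$. The sets $A_j$ of the selected clients are disjoint; call them *cores*. Let $S_1$ contain a cheapest facility of each core. Then $X_j(S_1)\le5r_j$.

Suppose that a core $A_i$ meets $B_j$ and that $r_i>2r'_j$. Some selected client of radius at most $r_j$ lies within $4r_j$ of $j$. That client precedes $i$ and lies within $r_i+5r'_j<4r_i$ of $i$, which contradicts the selection of $i$. So the union $G_j$ of $B_j$ and all cores that meet it lies within $5r'_j$ of $j$.

Greedily select disjoint sets $G_j$ by non-decreasing $r'_j$, and let $S_2$ contain a cheapest facility of each. Then $X_j(S_2)\le15r'_j$.

Write $F(G)=\sum_{k\in G}f_ky_k$, and let $f_{\min}(G)$ be the least opening cost in $G$. Every core $A$ has $f_{\min}(A)\le2F(A)$. It either lies inside a selected set $G$ or is disjoint from all of them. So it suffices to show that a selected set $G$ and its cores together pay at most $3F(G)$.

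- If $G$ contains no core, it pays at most $\frac32F(G)$.
- If $G$ contains at least two cores, then $f_{\min}(G)$ is at most half of what its cores pay, and the bound follows.
- If $G$ contains exactly one core $A$, then $G\setminus A$ has mass at least $1/6$. The payment is at most $\frac32f_{\min}(A)+\frac12f_{\min}(G)\le3F(A)+3F(G\setminus A)$. ∎

**Theorem 6.2** *The PFLPSP has deterministic polynomial-time algorithms with ratio*

(i) *$e/(e-1)-10^{-8}$ if there is a single level;*

(ii) *$1.485+\varepsilon$, for every fixed $\varepsilon>0$, if the penalty is linear.*

*Proof* We omit the $O(\varepsilon)$ errors, which are handled as in Theorem 4.4.

(i) Let $\delta=10^{-7}$. We change the integration in the proof of Theorem 4.4 in two ways.

First, use the candidate $(S_1,R_w)$ for $w\in[0.51,0.51+\delta]$, and $(S_2,R_w)$ for $w\in[0.68,0.68+\delta]$. The bound on the opening cost falls by at least $(1/0.52+1/0.69-3)\delta F\ge0.37\delta F$. The bound on the connection cost rises by at most $1625\delta C$.

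Second, extend the range of $w$ down to $1/e-\delta/10$. This adds at most $0.3\delta F$ to the opening cost. Lemma 4.3 still covers all $w\ge m_j/e$. For smaller $w$, Theorem 3.5 with $g=\gamma$ gives $\mathbb EX_j(S)\le C_j/w\le3C_j$, which adds at most $0.3\delta C$.

The integrated cost is still at most $F+C+P$, and the range now has length $1-1/e+10^{-8}$. For small enough $\varepsilon$, the cheapest candidate has the stated ratio.

(ii) Run Algorithm 1 with $u=\gamma y$, and reject $j$ whenever $X_j(S)>p_j$. We claim that

$$\mathbb E\min\{X_j(S),p_j\}\le\gamma(C_j+p_jz_j).$$

Take $a_k=\gamma x_{kj}$. The claim is immediate if $p_j=0$ or $s=0$. Otherwise, we treat the penalty as a virtual facility, as in [15].

Replace the final value $X$ by $\min\{X,p_j\}$, also in the definition of $\bar x$. Lemma 3.2 remains valid because $\lambda_k(\cdot)$ is non-decreasing. In the proof of Lemma 3.3, add fictitious repeated marks of total mass $\gamma z_j$ and value $p_j$. Then $W=\gamma-1+s$, and (3) holds with $I=\gamma(C_j+p_jz_j)$. The new marks add nothing to the sum of the $\Gamma$-values, because $\bar x\le p_j$. So the cost inequality of Lemma 3.3 holds with $g=\gamma$, and $\kappa(\gamma)=0$ proves the claim.

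The cheapest solution in the support has the stated ratio. ∎

## 7 Conclusion

The approximation threshold of priority facility location with monotone submodular penalties is e/(e−1). This holds unconditionally in the value-oracle model, and under the Unique Games Conjecture and P ≠ NP for explicit coverage penalties. The constant in Theorem 6.2(i) only establishes a strict separation, and we have not tried to optimize it. The exact threshold for a single level, and for each fixed number of levels, is not determined here.

## References

[1] Shmoys D B, Tardos É, and Aardal K I, Approximation algorithms for facility location problems, *Proceedings of STOC*, 1997, 265–274.

[2] Li S, A 1.488 approximation algorithm for the uncapacitated facility location problem, *Inform. Comput.*, 2013, **222**: 45–58.

[3] Guha S and Khuller S, Greedy strikes back: Improved facility location algorithms, *J. Algorithms*, 1999, **31**: 228–248.

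[4] OpenAI, The approximation threshold for metric k-median, preprint, github.com/openai/math, 2026.

[5] Hajiaghayi M, Mahdian M, and Mirrokni V, Metric facility location at the approximation threshold, arXiv:2611.35229, 2026.

[6] Charikar M, Khuller S, Mount D M, and Narasimhan G, Algorithms for facility location problems with outliers, *Proceedings of SODA*, 2001, 642–651.

[7] Qiu X and Kern W, On the factor revealing LP approach for facility location with penalties, arXiv:1602.00192, 2016.

[8] Hayrapetyan A, Swamy C, and Tardos É, Network design for information networks, *Proceedings of SODA*, 2005, 933–942.

[9] Chudak F A and Nagano K, Efficient solutions to relaxations of combinatorial problems with submodular penalties via the Lovász extension and non-smooth convex optimization, *Proceedings of SODA*, 2007, 79–88.

[10] Du D, Lu R, and Xu D, A primal-dual approximation algorithm for the facility location problem with submodular penalties, *Algorithmica*, 2012, **63**: 191–200.

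[11] Li Y, Du D, Xiu N, and Xu D, Improved approximation algorithms for the facility location problems with linear/submodular penalties, *Algorithmica*, 2015, **73**: 460–482.

[12] Ravi R and Sinha A, Multicommodity facility location, *Proceedings of SODA*, 2004, 342–349.

[13] Mahdian M, Facility location and the analysis of algorithms through factor-revealing programs, Ph.D. thesis, MIT, 2004.

[14] Li G, Wang Z, and Wu C, Approximation algorithms for the stochastic priority facility location problem, *Optimization*, 2013, **62**: 919–928.

[15] Wang F, Xu D, and Wu C, Approximation algorithms for the priority facility location problem with penalties, *J. Syst. Sci. Complex.*, 2015, DOI 10.1007/s11424-014-2157-2.

[16] Wang Y, Wang F, Xu D, and Xu W, Approximation algorithms for the priority facility location problem with submodular penalties (in Chinese), *Operations Research Transactions*, 2015. Cited from memory; not used in any proof.

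[17] Khot S, On the power of unique 2-prover 1-round games, *Proceedings of STOC*, 2002, 767–775.

[18] OpenAI, The Unique Games Theorem, preprint, github.com/openai/math, 2026.

[19] Geunes J, Levi R, Romeijn H E, and Shmoys D B, Approximation algorithms for supply chain planning and logistics problems with market choice, *Math. Program.*, 2011, **130**: 85–106.

[20] Meyerson A, Online facility location, *Proceedings of FOCS*, 2001, 426–431.

[21] Arthur D and Vassilvitskii S, k-means++: The advantages of careful seeding, *Proceedings of SODA*, 2007, 1027–1035.

[22] Koller D and Megiddo N, Constructing small sample spaces satisfying given constraints, *SIAM J. Discrete Math.*, 1994, **7**: 260–274.

[23] Svitkina Z and Fleischer L, Submodular approximation: Sampling-based algorithms and lower bounds, *SIAM J. Comput.*, 2011, **40**: 1715–1737.

[24] Khot S and Regev O, Vertex cover might be hard to approximate to within 2 − ε, *J. Comput. Syst. Sci.*, 2008, **74**: 335–349.

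[25] Dinur I, Mossel E, and Regev O, Conditional hardness for approximate coloring, *SIAM J. Comput.*, 2009, **39**: 843–873. Theorem numbering as in arXiv:cs/0504062.

[26] Kumar A, Manokaran R, Tulsiani M, and Vishnoi N K, On LP-based approximability for strict CSPs, *Proceedings of SODA*, 2011.

[27] Grötschel M, Lovász L, and Schrijver A, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.
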